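# Fast Function to Function Regression That Is Nearly Minimax for Every Bounded Input Distribution, up to Smoothness Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The Triple-Basis Estimator (3BE) of Oliva et al. makes function to function regression fast by using a random cosine basis that is drawn without looking at the data. We study the statistical cost of this choice. We consider Hölder maps of order β from $L_2$ to $L_2$, worst-case response noise of bounded second moment, and an arbitrary distribution of inputs in the unit ball.

For β ≤ 2, we show that one change, a random bandwidth for each cosine, makes the 3BE minimax for each input distribution separately. This holds up to a power of the logarithm of the sample size and the error of discretizing the functions. The number of cosines needed is about the sample size times the risk. With fewer cosines and a suitable ridge penalty, the estimator still matches every estimator of comparable rank. The bounds involve no ambient or intrinsic dimension.

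For radial kernels the threshold β = 2 is sharp. For every β > 2 and every large sample size, we construct an input distribution on which ridge regression with any continuous radial kernel and any penalty loses a power of the sample size.

## 1 Introduction

In function to function regression (FFR), one learns a map $f$ from $N$ pairs of functions $(p_i,q_i)$ with $q_i\approx f(p_i)$. Forecasting the next segment of a signal is one example, and correcting a cheap simulation is another. Classical smoothers compare each query with all $N$ training inputs. The Triple-Basis Estimator [1] avoids this cost. It expands the input and the output in two orthonormal bases and links them by a linear regression on $D$ random cosines.

These cosines ignore the distribution Φ of the inputs. Yet for maps of finite smoothness, Φ largely determines how hard the problem is. Inputs near a smooth manifold allow the classical rates. Inputs with a moving edge lie on a curve that is nowhere differentiable in $L_2$. Inputs with infinitely many independent coordinates can rule out every polynomial rate. A real data set may mix all of these at different places and scales.

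We therefore compare the 3BE with the best estimator *for the given Φ*. The competitor knows Φ, observes the functions exactly, and has unlimited time. We ask whether one random basis can keep up with this competitor for every Φ at once.

We proceed in three steps. We first show that the minimax risk for Φ is governed by the principal components of the least compressible output $f(p)$. We then show that for β ≤ 2 a single map, built from cosines of all bandwidths, is nearly least compressible for every Φ. This rests on a dimension-free inequality for finite sets of functions, which bounds the bias of ridge regression by its degrees of freedom. Finally, we apply the same inequality to a single cosine to bound the number of cosines required.

**Our Contribution.** For inputs in the unit ball, function-valued Hölder maps, and worst-case response noise of bounded second moment, we prove the following.

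- For every β > 0 and every Φ, a variational formula gives the minimax risk within a factor of 32 (Theorem 1).
- For β ≤ 2, a multiscale 3BE attains this risk for every Φ, up to logarithmic factors and discretization error. With a suitable penalty it is optimal in the same sense at every budget of basis functions (Theorem 2).
- For β > 2, ridge regression with a continuous radial kernel cannot attain this risk for every Φ, even if the kernel and penalty are chosen with knowledge of Φ (Theorem 3).

## 2 Related Work

Oliva et al. [1] bound the risk of the 3BE when each output coefficient is a mixture of Gaussian bumps of one fixed bandwidth. Such maps are analytic, and no lower bound is given. The smoothers that the 3BE was designed to replace are analyzed for Hölder order at most one, with rates expressed through a doubling dimension [2, 3]. Póczos et al. [2] leave matching lower bounds open.

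In finite dimensions, many estimators adapt to intrinsic dimension. These include nearest neighbors [4], local polynomials [5], Gaussian kernel methods [6, 7] and neural networks [8]. Beyond Lipschitz smoothness, these results assume a manifold or have bounds that grow with the ambient dimension.

For operators, Adcock, Maier and Parhi [9] and Liu [10] study minimax rates under input laws with independent coordinates. Those rates are slower than any power of $N$. When the rate is itself a power of $\log N$, their results are more precise than Theorem 2. We know of no earlier result that gives optimality for each input law on a Hilbert space at any order β > 1.

Random cosines are due to Rahimi and Recht [11], and vector-valued versions are analyzed in [12]. Their number can be reduced to about the effective dimension by sampling from leverage scores, which depend on the data [13–15]. Our cosines are sampled without the data. Mixtures of bandwidths have been used in practice, for example in [16].

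Our proofs borrow several ideas:

- Theorem 1 combines least favorable Gaussian priors [17], the learning-curve bound of [18], the log-determinant argument of [19], and an exchangeability argument as in [20].
- Theorem 2 uses smoothed random binning [11, 21] and low-diameter decompositions [22], both only in the analysis.
- Theorem 3 adapts a device from graphs that decompose into induced matchings [23, 24].

## 3 Model

Let $H=L_2([0,1]^l)$ and $H'=L_2([0,1]^k)$, and let $\mathbb B$ be the closed unit ball of $H$. The inputs $p_0,\dots,p_N$ are independent draws from a law Φ on $\mathbb B$, and $p_0$ is the query. The responses are
$$q_i=f(p_i)+w_i,\qquad \mathbb E w_i=0,\quad \mathbb E\|w_i\|^2\le 1,$$
where the $w_i$ are i.i.d. and independent of the inputs.

As in [1], we observe a set $P_i$ of $n$ noisy evaluations of $p_i$. For $i\ge1$ we also observe a set $Q_i$ of $m$ noisy evaluations of $q_i$. The evaluation points are uniform. The evaluation errors are centered, have variance at most one, and are identically distributed within inputs and within outputs. Points and errors are mutually independent and independent of the functions.

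### 3.1 Basis Functions and Projections

Fix orthonormal bases of $H$ and $H'$ that are uniformly bounded by $\varphi_{\max}$. Fix index sets $U$ and $V$ of sizes $s$ and $r\le m$. Each coefficient is estimated by averaging the observed values times the basis function.

Let $\tilde q_i$ be the resulting series estimate on $V$. Let $\tilde p_i$ be the series estimate on $U$, projected onto $\mathbb B$. Write $\Pi_V$ for the orthogonal projection onto the span indexed by $V$. Then
$$\mathbb E[\tilde q_i\mid p_i,P_i]=\Pi_Vf(p_i),\qquad \mathbb E\big[\|\tilde q_i-\Pi_Vf(p_i)\|^2\mid p_i,P_i\big]\le 1+3\varphi_{\max}^2 .\tag{1}$$
Indeed, $w_i$ contributes at most one to the variance, and sampling adds at most $3\varphi_{\max}^2/m$ for each coefficient.

Discretization enters our bounds only through
$$\delta_{\mathcal I}=\big(\mathbb E\|\tilde p_0-p_0\|^2\big)^{\min(\beta,1)},\qquad \delta_{\mathcal O}=\mathbb E\|f(p_0)-\Pi_Vf(p_0)\|^2 .$$
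Under the Sobolev assumptions of [1], suitable $U$ and $V$ make these polynomially small in $n$ and $m$.

### 3.2 Function to Function Mapping

Let β > 0 and $\ell=\lceil\beta\rceil-1$. The class $\mathcal H^\beta$ consists of the $\ell$ times Fréchet differentiable maps $f:H\to H'$ such that, for all $x,y\in\mathbb B$,
$$\|f^{(j)}(x)\|\le1\quad(0\le j\le \ell),\qquad \|f^{(\ell)}(x)-f^{(\ell)}(y)\|\le\|x-y\|^{\beta-\ell}.$$
Derivatives carry the multilinear operator norm. Every separable Hilbert space embeds isometrically in $H'$, so we use the same notation for maps into any such space.

### 3.3 Minimax Risk

The benchmark for Φ is
$$R_N=R_N(\Phi)=\inf_{\hat f}\ \sup_{f\in\mathcal H^\beta,\ \mathrm{law}(w)}\ \mathbb E\|\hat f(p_0)-f(p_0)\|^2 .$$
Here $\hat f$ may depend on Φ and observes the functions exactly.

We say that an estimator has *rank at most $D_0$* if, once trained, its predictions lie in a subspace of dimension at most $D_0$. This covers every linear readout from $D_0$ features, however the features are learned. Let $R_{N,D_0}$ be the minimax risk among such estimators.

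For a bounded Hilbert-valued map $u$, let $\mu_1(u)\ge\mu_2(u)\ge\cdots$ be the eigenvalues of $\mathbb E[u(p_0)\otimes u(p_0)]$. Define
$$\rho_t(u)=\sum_i\frac{\mu_i(u)}{1+t\mu_i(u)} .$$
The tail $\sum_{i>D_0}\mu_i(u)$ is the least mean squared error with which $u(p_0)$ can be approximated in a $D_0$-dimensional subspace. Hence
$$\rho_t(u)\le \frac{D_0}{t}+\sum_{i>D_0}\mu_i(u),\qquad R_{N,D_0}\ge\max\Big\{R_N,\ \sup_{f\in\mathcal H^\beta}\sum_{i>D_0}\mu_i(f)\Big\}.\tag{2}$$

## 4 Multiscale Triple-Basis Estimator

Draw independently $t\sim\mathrm{Unif}[0,1]$, $b\sim\mathrm{Unif}[0,2\pi]$, and a sequence ω of standard Gaussians, one for each input coefficient. Set
$$\sigma=N^{-t/\beta},\qquad z(x)=\sigma^\beta\cos\big(\langle\omega,x\rangle/\sigma+b\big).\tag{3}$$
The only difference from [1] is that the bandwidth is random and the amplitude shrinks with it.

We regard $z$ as a map from $H$ into the Hilbert space of square-integrable functions of $(t,b,\omega)$. With $\sigma_0=N^{-1/\beta}$, its kernel is
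$$k_\beta(x,y)=\mathbb E[z(x)z(y)]=\frac{\beta}{2\log N}\int_{\sigma_0}^1\sigma^{2\beta}e^{-\|x-y\|^2/2\sigma^2}\,\frac{d\sigma}{\sigma}.\tag{4}$$

### 4.1 Evaluation Computational Complexity

With $D$ copies of (3), a prediction costs $O(sn+Ds+rD)$, as for the original 3BE. Theorem 2 shows that $D\approx N(R_N+\delta_{\mathcal I})$ is enough, up to logarithms. A smoother that visits every training pair has $N$ in place of $D$, so the saving grows as the attainable error shrinks.

### 4.2 Algorithm

1. Compute the coefficient vectors of $\tilde p_i$ and $\tilde q_i$.
2. Draw independent copies $z_1,\dots,z_D$ of (3), and put $Z(x)=D^{-1/2}(z_1(x),\dots,z_D(x))^T$.
3. Let $\mathbf Z$ have rows $Z(\tilde p_i)^T$ and let $\mathbf A$ have rows $\tilde q_i^{\,T}$. Compute $\hat\Psi=(\mathbf Z^T\mathbf Z+\lambda I)^{-1}\mathbf Z^T\mathbf A$.
4. Predict $\hat q_0=\hat\Psi^TZ(\tilde p_0)$.

By *ridge regression with kernel $k$ and penalty λ* we mean the predictor $\mathbf k_0^T(\mathbf K+\lambda I)^{-1}(q_1,\dots,q_N)^T$. Here $\mathbf K$ is the training Gram matrix and $\mathbf k_0=(k(p_0,p_i))_{i\ge1}$. The algorithm above applies this predictor to the estimated functions, with kernel $Z(x)^TZ(y)$.

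## 5 Theory

### 5.1 Assumptions

We assume the model of Section 3 and $N\ge3$. Nothing is assumed about Φ beyond $\Phi(\mathbb B)=1$.

The symbol Λ denotes a quantity $C(\log N)^C$, where $C$ depends only on β and $\varphi_{\max}$. In the proofs, $C$ may change from line to line.

### 5.2 Minimax Risk for a Given Input Distribution

**Theorem 1.** *For every β > 0 and every Φ on $\mathbb B$,*
$$\tfrac14\sup_{f\in\mathcal H^\beta}\rho_N(f)\ \le\ R_N\ \le\ 8\sup_{f\in\mathcal H^\beta}\rho_N(f).$$

The upper bound comes from ridge regression with a kernel that depends on Φ. The lower bound uses noise spread evenly over many output coefficients. It relies on the outputs being functions, and we do not claim it for scalar responses.

### 5.3 Risk Upperbound

Our main theorem removes the dependence of the kernel on Φ.

**Theorem 2.** *Let $0<\beta\le2$. The following hold for every Φ on $\mathbb B$, uniformly over $f\in\mathcal H^\beta$ and the law of $w$.*

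*(a) $\ \rho_N(z)/16\le R_N\le\Lambda\,\rho_N(z)$.*

*(b) If $\lambda=1$ and $D\ge\Lambda N(R_N+\delta_{\mathcal I})$, the multiscale 3BE satisfies*
$$\mathbb E\|\hat q_0-f(p_0)\|^2\le\Lambda\,(R_N+\delta_{\mathcal I})+\delta_{\mathcal O}.$$

*(c) For every $D_0\ge1$ there is a penalty $\lambda\ge1$, which may depend on Φ but not on $f$, such that any $D\ge\Lambda D_0$ gives*
$$\mathbb E\|\hat q_0-f(p_0)\|^2\le\Lambda\,(R_{N,D_0}+\delta_{\mathcal I})+\delta_{\mathcal O}.$$

*(d) If the functions are observed exactly, ridge regression with penalty one and the Matérn kernel of index β (unit variance and length scale) has risk at most $\Lambda R_N$.*

Part (a) reads the minimax risk off the spectrum of one explicit kernel. Part (b) needs no tuning of bandwidth or penalty. Part (c) says that, in the worst case over $\mathcal H^\beta$, learning the features saves at most logarithmic factors in their number and in the risk.

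### 5.4 Risk Lowerbound Beyond Smoothness Two

**Theorem 3.** *Let β > 2. There is $c>0$ such that, for every large $N$, some finitely supported law $\Phi_N$ on $\mathbb B$ has the following property. For every continuous positive semidefinite kernel on $H$ that depends only on $\|x-y\|$, and for every λ > 0, ridge regression on exactly observed functions satisfies*
$$\sup_{f\in\mathcal H^\beta,\ \mathrm{law}(w)}\mathbb E\|\hat q_0-f(p_0)\|^2\ \ge\ N^c\,R_N(\Phi_N).$$
*The support of $\Phi_N$ can be placed in any given Sobolev ellipsoid, with $c$ then depending on the ellipsoid.*

The obstruction comes from quadratic maps. A bounded quadratic map can separate functions whose tensor squares lie very close to a space of much smaller dimension. See the appendix for all proofs.

## 6 Examples

In each example below, Theorem 1 and (2) bound $R_N$. For β ≤ 2, the same multiscale 3BE then attains the bound, up to logarithms and discretization error.

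**Low covering dimension.** Suppose that the support of Φ is covered by $C\epsilon^{-d}$ balls of radius ε, for each $\epsilon\le1$. Piecewise constant approximation gives $R_N\lesssim N^{-2\beta_1/(2\beta_1+d)}$, where $\beta_1=\min(\beta,1)$.

**Smooth families.** Suppose that the inputs lie in a $C^2$ image of $[0,1]^d$ inside $\mathbb B$, and that β ≤ 2. Piecewise affine approximation in the parameter gives $R_N\lesssim N^{-2\beta/(2\beta+d)}$. When discretization is negligible, about $N^{d/(2\beta+d)}$ cosines suffice.

**Moving edges.** Let $p=\mathbf 1_{[0,t]}$ with $t$ uniform on $[0,1]$. The covering dimension is two, so $R_N\lesssim N^{-1/2}$ for β ≥ 1. The identity map has $\mu_i=(\pi(i-\frac12))^{-2}$, which gives the matching lower bound. Thus $R_N\asymp N^{-1/2}$ for every β ≥ 1. A smooth family of the same covering dimension allows $N^{-2/3}$ at β = 2.

## 7 Conclusion

For function-valued maps of Hölder order at most two, random cosines of random bandwidth are nearly minimax for every bounded input distribution. Above order two, radial kernels lose this property.

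Several limits remain. We have not optimized the logarithmic factors, and they make Theorem 2 uninformative when $R_N$ is itself a power of $\log N$. The estimator uses the value of β. The benchmark $R_N$ places no Sobolev constraint on the outputs, and a smaller class may allow a smaller risk. Finally, Theorem 3 concerns radial kernels, which are the large-$D$ limits of isotropic cosine features. We leave open whether some other data-independent basis is optimal for every Φ when β > 2.

## Appendix

### A. Gram Matrices and Ridge Regression

Put $M=N+1$. For a positive semidefinite matrix $\mathbf K$ and a list $F=(F_i)$ of Hilbert space vectors, define
$$\operatorname{df}(\mathbf K)=\operatorname{tr}\mathbf K(I+\mathbf K)^{-1},\qquad \operatorname{bias}(\mathbf K,F)=\sum_{i,j}[(I+\mathbf K)^{-1}]_{ij}\langle F_i,F_j\rangle .$$
The first definition also applies to trace-class operators. If $\mathbf K$ is the Gram matrix of vectors $\phi_i$, the usual ridge identities give
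$$\operatorname{bias}(\mathbf K,F)=\min_W\Big\{\sum_i\|F_i-W\phi_i\|^2+\|W\|_{\rm HS}^2\Big\},\qquad \operatorname{df}(\mathbf K)=\operatorname{bias}(\mathbf K,\phi)=\operatorname{df}\Big(\sum_i\phi_i\otimes\phi_i\Big).\tag{5}$$

Write $\mathbf K[S]$ for a principal submatrix, and $\mathbf G_\sigma$ for the Gram matrix of the kernel $e^{-\|x-y\|^2/2\sigma^2}$. We use three elementary facts. The first two follow from (5) and from the monotonicity and convexity of the matrix inverse.

**F1.** The map $F\mapsto\operatorname{bias}(\mathbf K,F)^{1/2}$ is a norm, and $\operatorname{bias}(\mathbf K,F)\le\sum_i\|F_i\|^2$. The bias is convex in $\mathbf K$. If $I+\mathbf K'\preceq c(I+\mathbf K)$, then $\operatorname{bias}(\mathbf K,F)\le c\operatorname{bias}(\mathbf K',F)$.

**F2.** The function df is increasing, concave and subadditive. It is at most the rank and at most the trace. For $c\ge1$, $\operatorname{df}(c\mathbf K)\le c\operatorname{df}(\mathbf K)$. The set function $S\mapsto\operatorname{df}(\mathbf K[S])$ is increasing and subadditive.

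**F3.** For $c>0$, $\operatorname{df}(c\mathbf G_\sigma)$ is nonincreasing in σ. To see this, let $\sigma'<\sigma$. By the Fourier representation of the Gaussian, $\mathbf G_{\sigma'}$ is an average of conjugates of $\mathbf G_\sigma$ by diagonal unitary matrices. Concavity gives the claim.

For a map $u$, let $\mathbf K_u$ be the Gram matrix of $u(p_0),\dots,u(p_N)$.

**Lemma 1.** *If $\|u\|\le1$, then $\mathbb E\operatorname{df}(\mathbf K_u)\le M\rho_M(u)$. Moreover, $\operatorname{df}(\mathbf K_u)\le2M\rho_M(u)+\log M$ with probability at least $1-1/M$.*

*Proof.* Let $\Sigma=M\,\mathbb E[u(p_0)\otimes u(p_0)]$ and $W=\Sigma(I+\Sigma)^{-1}$. By (5),
$$\operatorname{df}(\mathbf K_u)\le X:=\|W\|_{\rm HS}^2+\sum_i\|(I-W)u(p_i)\|^2 .$$
We have $\mathbb EX=M\rho_M(u)$, and the summands are independent and lie in $[0,1]$. Hence $\mathbb Ee^X\le e^{2\mathbb EX}$, and Markov's inequality finishes the proof. ∎

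**Lemma 2.** *Let $(x_i,F_i,Y_i)$, $0\le i\le N$, be i.i.d. Suppose that, given $(x_i,F_i)$, the error $Y_i-F_i$ is centered and has second moment at most $v$. Let $k$ be a kernel with $k(x,x)\le1$, and let $\mathbf K$ be its Gram matrix on all $M$ points. Then ridge regression of $Y_i$ on $x_i$ ($i\ge1$) with penalty one satisfies*
$$\mathbb E\|\hat q_0-F_0\|^2\le\frac4M\,\mathbb E\big[\operatorname{bias}(\mathbf K,F)+v\operatorname{df}(\mathbf K)\big].$$

*Proof.* Put $A=(I+\mathbf K)^{-1}$. Block inversion gives $A_{00}\ge\frac12$ and $Y_0-\hat q_0=(AY)_0/A_{00}$. Therefore
$$F_0-\hat q_0=A_{00}^{-1}\Big[(AF)_0+\sum_{j\ne0}A_{0j}(Y_j-F_j)\Big].$$
The risk is thus at most $4\,\mathbb E[\|(AF)_0\|^2+v\sum_{j\ne0}A_{0j}^2]$. By exchangeability, we may average over the choice of the query index. Finally, $A^2\preceq A$ and $\sum_{i\ne j}A_{ij}^2\le\operatorname{tr}(I-A)^2\le\operatorname{df}(\mathbf K)$. ∎

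**Proof of Theorem 1.** *Lower bound.* Fix $u\in\mathcal H^\beta$, and let $\bar u\in\mathbb R^d$ list its first $d$ principal coordinates. Let Θ be a $d'\times d$ matrix with independent $\mathcal N(0,1/(4d'))$ entries. Take $f=\Theta\bar u$ and $w\sim\mathcal N(0,I_{d'}/d')$.

Each row of Θ has posterior covariance $(4I+\sum_{i\ge1}\bar u(p_i)\bar u(p_i)^T)^{-1}/d'$. By convexity of the inverse, the Bayes risk is at least
$$\sum_{i\le d}\frac{\mu_i(u)}{4+N\mu_i(u)} .$$

If $\|\Theta\|_{\rm op}\le1$, then $f\in\mathcal H^\beta$. As $d'\to\infty$, this event has probability tending to one, because $\Theta^T\Theta\to I/4$. We may assume that the estimator takes values in the unit ball. Its loss is then at most $(1+\|\Theta\|_{\rm HS})^2$, which is bounded in $L_2$ uniformly in $d'$. So the complementary event contributes $o(1)$ to the Bayes risk. Letting $d'\to\infty$ and then $d\to\infty$ gives $R_N\ge\rho_N(u)/4$.

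*Upper bound.* Choose $u\in\mathcal H^\beta$ that comes within $\epsilon^2$ of maximizing $\mathbb E\log\det(I+\mathbf K_u)$, where $0<\epsilon<1$. For any $f\in\mathcal H^\beta$, the direct sum $\sqrt{1-\epsilon}\,u\oplus\sqrt\epsilon f$ also lies in $\mathcal H^\beta$. Its Gram matrix is $\mathbf K_u+\epsilon(\mathbf K_f-\mathbf K_u)$.

Along this segment, the log-determinant has first derivative $\operatorname{bias}(\mathbf K_u,f)-\operatorname{df}(\mathbf K_u)$ at zero, and second derivative at least $-4M^2$ throughout. Hence
$$\mathbb E\operatorname{bias}(\mathbf K_u,f)\le\mathbb E\operatorname{df}(\mathbf K_u)+(1+2M^2)\epsilon .$$
Apply Lemmas 2 and 1 to the kernel $\langle u(x),u(y)\rangle$, and let $\epsilon\to0$. ∎

Taking $f$ constant in Theorem 1 shows that $R_N\ge1/(4M)$.

### B. Bounding the Bias by the Degrees of Freedom

In this section, $0<\beta\le2$ and $\tau\in(0,1]$. The points $x_0,\dots,x_N\in\mathbb B$ are arbitrary and fixed, and we work in their span. Let $\mathbf K$ be their Gram matrix under $k_\beta$, and put
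$$\Delta=1+\operatorname{df}(\tau\mathbf K).$$
Let $J$ be the least integer with $2^{-J\beta}\le1/M$. Let $L$ be the least integer with $(J+2)M^22^{-L}\le\frac12$. Both are $O(\log N)$, and $L\ge2\log_2M$.

**Lemma 3.** *For each $h\in(0,1]$, the points have a partition $\mathcal Q$ into sets of diameter at most $h/L^2$ such that*
$$\sum_{Q\in\mathcal Q}\operatorname{df}(\tau h^{2\beta}\mathbf G_h[Q])\le\Lambda\Delta .$$

*Proof.* We first show that
$$\operatorname{df}(\tau\sigma^{2\beta}\mathbf G_\sigma)\le\Lambda\Delta\qquad(0<\sigma\le1).\tag{6}$$
If $\sigma<2\sigma_0$, the trace of the matrix on the left is bounded by a constant. Otherwise, by (4), $\Lambda\mathbf K$ dominates an average of the matrices $\sigma^{2\beta}\mathbf G_{\sigma'}$ over $\sigma'\in[\sigma/2,\sigma]$. Then (6) follows from F2 and F3.

Now put $\varrho=h/L^3$ and build $\mathcal Q$ in rounds. At the start of a round, all unassigned points are available, and balls count only available points. Pick an available point $x$, and take the least integer $t\ge0$ with
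$$|B(x,(t+1)\varrho)|\le2|B(x,t\varrho)| .$$
Then $t\le\log_2M$. Add $B(x,t\varrho)$ to $\mathcal Q$, and make the larger ball unavailable for the rest of the round. Repeat until no point is available.

Each round assigns at least half of the remaining points, so there are at most $L$ rounds. Each set has diameter at most $L\varrho=h/L^2$. Sets from the same round are more than $\varrho$ apart.

Take $\sigma=\varrho/L$. The entries of $\mathbf G_\sigma$ between different sets of one round are at most $e^{-L^2/2}\le M^{-2}$. Together they form a matrix of norm at most $1/M$. By F3 and F2, the sum over one round is at most $\operatorname{df}(\tau h^{2\beta}\mathbf G_\sigma)+1$. Since $h=L^4\sigma$, (6) completes the proof. ∎

Let $\mathbf H_h$ be the Gram matrix of the kernel $\tau h^{2\beta}\int_0^1e^{-t\|x-y\|^2/2h^2}dt$. The next lemma compares it with local affine functions.

**Lemma 4.** *Let $h\le1$, and suppose that $\|x_i-y\|\le4h$ for all $i\in S$. Let $\mathbf E$ be the Gram matrix of the vectors*
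$$\phi_i=\sqrt\tau\,h^\beta\big(1,(x_i-y)/h\big),\qquad i\in S .$$
*Then $\operatorname{df}(\mathbf E)\le e^{16}\operatorname{df}(\tau h^{2\beta}\mathbf G_h[S])$ and $I+\mathbf E\preceq\Lambda(I+\mathbf H_h[S])$.*

*Proof.* Put $u_i=\|x_i-y\|^2/2h^2\le8$. Expand the exponential of the inner product and keep its first two terms. For $t\in[0,1]$ this gives
$$\tau h^{2\beta}\big(e^{-t\|x_i-x_j\|^2/2h^2}\big)_{ij}\ \succeq\ t\,\big(\langle e^{-tu_i}\phi_i,e^{-tu_j}\phi_j\rangle\big)_{ij}.\tag{7}$$
At $t=1$, (7) and (5) give the first claim.

For the second claim, fix a unit vector $\alpha\in\mathbb R^S$ and put $v(t)=\sum_i\alpha_ie^{-tu_i}\phi_i$. Then $\alpha^T\mathbf E\alpha=\|v(0)\|^2$, and (7) gives $\alpha^T\mathbf H_h[S]\alpha\ge\int_0^1t\|v(t)\|^2dt$.

For a real polynomial $P$ of degree at most $d$ on $[0,1]$, Markov's inequality states that $\|P'\|_\infty\le2d^2\|P\|_\infty$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4d^2)$, and
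$$P(0)^2\le128\,d^4\int_0^1tP(t)^2dt .$$
Apply this coordinatewise to the degree-$d$ Taylor polynomial of $v$ at zero. On $[0,1]$, that polynomial differs from $v$ by at most $\sqrt{17M}\,8^{d+1}/(d+1)!$. For $d=\lceil C\log M\rceil$ we obtain $\|v(0)\|^2\le\Lambda\int_0^1t\|v(t)\|^2dt+1$. ∎

We now prove the key inequality. It is stated for values and slopes on the finite set, so that it also applies to a single cosine.

**Lemma 5.** *There is a probability measure π on the unit ball, depending only on the points, β and τ, with the following property. Let vectors $F_i$, linear maps $A_i$, a constant Γ and a seminorm $|\cdot|_*$ satisfy*
$$\|F_i\|\le\Gamma,\qquad\|F_i-F_j-A_j(x_i-x_j)\|\le\Gamma\|x_i-x_j\|^\beta .$$
*If β ≤ 1, assume $A_i=0$. If β > 1, assume that for all $v$,*
$$\|A_iv\|\le|v|_*,\qquad\|(A_i-A_j)v\|\le\|x_i-x_j\|^{\beta-1}|v|_* .$$
*Then*
$$\operatorname{bias}(\tau\mathbf K,\sqrt\tau F)\le\Lambda\Delta\Big(\Gamma^2+\int|v|_*^2\,\pi(dv)\Big).$$
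*In particular, every $f\in\mathcal H^\beta$ satisfies*
$$\operatorname{bias}\big(\tau\mathbf K,(f(x_i))_i\big)\le\frac{\Lambda}{\tau}\big(1+\operatorname{df}(\tau\mathbf K)\big).\tag{8}$$

*Proof.* **Step 1: random partitions of unity.** Let ψ be the convolution of $\mathbf 1_{[0,1]}$ with a fixed smooth probability density rescaled to $[0,1/L]$. Then $0\le\psi\le1$, and the integer translates of ψ sum to one. Its support lies in $[0,1+1/L]$, and $\|\psi'''\|_2^2\le CL^5$.

For $-1\le j\le J$, put $h_j=2^{-j}$. Draw independent standard Gaussian vectors $g_{jt}$ and shifts $\zeta_{jt}\sim\mathrm{Unif}[0,1]$, and define
$$\psi_{j,a}(x)=\prod_{t=1}^L\psi\big(\langle g_{jt},x\rangle/h_j+\zeta_{jt}-a_t\big),\qquad a\in\mathbb Z^L .$$
For each $j$, these functions sum to one. Let $S_{j,a}$ be the set of points at which $\psi_{j,a}\ne0$.

Two points more than $4h_j$ apart lie in a common $S_{j,a}$ with probability at most $\mathbb P(|\mathcal N(0,1)|\le\frac12)^L\le2^{-L}$. Let $\mathcal E$ be the event that every $S_{j,a}$ has diameter at most $4h_j$. By the choice of $L$, $\mathbb P(\mathcal E)\ge\frac12$.

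For $j\ge0$ and $c=(a,a')$, put
$$\Psi_{j,c}=\psi_{j,a}\psi_{j-1,a'},\qquad S_{j,c}=S_{j,a}\cap S_{j-1,a'} .$$
For each $j$, the functions $\Psi_{j,c}$ also sum to one.

Consider a fixed set $Q$ of points with diameter at most $h_j/L^2$. Its projection on a Gaussian direction has expected width at most $2h_j\sqrt{\log M}/L^2\le2h_j/L$. In each coordinate, $Q$ therefore meets at most $1+3/L$ translates of ψ on average. The $2L$ coordinates are independent, so
$$\mathbb E\,\#\{c:S_{j,c}\cap Q\ne\emptyset\}\le e^6 .\tag{9}$$

**Step 2: a random kernel whose mean is dominated by $k_\beta$.** Define
$$\mathbf B_j=\sum_c\operatorname{diag}(\Psi_{j,c})\,\mathbf H_{h_j}\operatorname{diag}(\Psi_{j,c}),\qquad\mathbf B=\sum_{j=0}^J\mathbf B_j .$$
Let $\nu(d\xi)=|\hat\psi(\xi)|^2d\xi/2\pi$. Its total mass is $\|\psi\|_2^2\le1$. Also $\nu([-1,1])\le\frac12$ and $\int\xi^6d\nu\le\Lambda$.

Averaging over one shift gives
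$$\mathbb E_\zeta\sum_{a\in\mathbb Z}\psi(y+\zeta-a)\psi(y'+\zeta-a)=\int e^{i\xi(y-y')}\nu(d\xi).$$
Averaging over the Gaussian directions then gives
$$\mathbb E\mathbf B_j=\tau h_j^{2\beta}\int_0^\infty\mathbf G_{h_j/\sqrt T}\ \mathsf m(dT).$$
Here $\mathsf m$ is the image of $\nu^{\otimes2L}\otimes\mathrm{Unif}[0,1]$ under
$$T=\sum_{i\le L}\xi_i^2+\tfrac14\sum_{i>L}\xi_i^2+t .$$

We have $\mathsf m([0,1])\le2^{-L}$. The density of $\mathsf m$ at $T$ is the mass of those ξ whose quadratic part lies in $[T-1,T]$. For $T\ge1$, the sixth moment bound shows that this density is at most $\Lambda T^{-3}\le\Lambda T^{-1-\beta}$. Substituting $\sigma=h_j/\sqrt T$ yields
$$\mathbb E\mathbf B_j\preceq M2^{-L}I+\Lambda\tau\int_0^1\sigma^{2\beta}\mathbf G_\sigma\frac{d\sigma}\sigma .$$
The part of the integral with $\sigma<\sigma_0$ has bounded trace. Using (4) and $\mathbb P(\mathcal E)\ge\frac12$, we get $I+\mathbb E[\mathbf B\mid\mathcal E]\preceq\Lambda(I+\tau\mathbf K)$. By F1,
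$$\operatorname{bias}(\tau\mathbf K,\sqrt\tau F)\le\Lambda\,\mathbb E\big[\operatorname{bias}(\mathbf B,\sqrt\tau F)\mid\mathcal E\big].\tag{10}$$

**Step 3: splitting $F$ into local affine pieces.** Work on $\mathcal E$. For $j\ge0$ and nonempty $S_{j,a}$, let $i$ be its first index and put $T_{j,a}(x)=F_i+A_i(x-x_i)$. Put $T_{-1,a}=0$, and let $F^j=\sum_a\psi_{j,a}T_{j,a}$. Then $\|F_i-F^J(x_i)\|\le16\Gamma/M$, and
$$F^j-F^{j-1}=\sum_c\Psi_{j,c}P_{j,c},\qquad P_{j,c}=T_{j,a}-T_{j-1,a'} .$$

Let $y$ be the first point of a nonempty $S_{j,c}$. It lies within $4h_j$ and $8h_j$ of the two expansion points. The hypotheses give $\|P_{j,c}(y)\|\le C\Gamma h_j^\beta$. They also show that the linear part of $P_{j,c}$ sends $v$ to a vector of norm at most $Ch_j^{\beta-1}|v|_*$. For $j=0$, both statements use the bounds on $\|F_i\|$ and $\|A_iv\|$.

Let $\phi_i$ and $\mathbf E_{j,c}$ be as in Lemma 4, for this $y$ and $h=h_j$. On $S_{j,c}$ we then have $\sqrt\tau P_{j,c}(x_i)=W\phi_i$, where
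$$\|W(t,v)\|^2\le C(t^2\Gamma^2+|v|_*^2).$$
Let $\sum_i\phi_i\otimes\phi_i$ have eigenvalues $\theta_e$ and unit eigenvectors $(t_e,v_e)$. Then
$$\operatorname{bias}(\mathbf E_{j,c},\sqrt\tau P_{j,c})=\sum_e\frac{\theta_e}{1+\theta_e}\|W(t_e,v_e)\|^2\le C\int(\Gamma^2+|v|_*^2)\,\pi_{j,c}(dv),\tag{11}$$
where $\pi_{j,c}=\sum_e\frac{\theta_e}{1+\theta_e}\delta_{v_e}$. This measure has total mass $\operatorname{df}(\mathbf E_{j,c})$, and it does not depend on $F$ or $A$.

**Step 4: gluing the pieces.** Write $\mathbf H_{h_j}$ as the Gram matrix of vectors $\chi_i$. Then $\mathbf B_j$ is the Gram matrix of the vectors $\bigoplus_c\Psi_{j,c}(x_i)\chi_i$.

In (5), use on each summand the minimizer of the local problem on $S_{j,c}$. The squared Hilbert–Schmidt norms add. The residual at $x_i$ is a convex combination of the local residuals. Therefore
$$\operatorname{bias}\big(\mathbf B_j,\sqrt\tau(F^j-F^{j-1})\big)\le\sum_c\operatorname{bias}\big(\mathbf H_{h_j}[S_{j,c}],\sqrt\tau P_{j,c}\big)\le\Lambda\sum_c\operatorname{bias}(\mathbf E_{j,c},\sqrt\tau P_{j,c}).$$
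The last step uses Lemma 4 and F1.

Sum over the $J+1$ levels using F1, and insert (11) and (10). With $\bar\pi=\mathbb E[\sum_{j,c}\pi_{j,c}\mid\mathcal E]$, we obtain
$$\operatorname{bias}(\tau\mathbf K,\sqrt\tau F)\le\Lambda\Big(\Gamma^2+\int(\Gamma^2+|v|_*^2)\,\bar\pi(dv)\Big).$$

**Step 5: the mass of $\bar\pi$.** Let $\mathcal Q$ be the partition of Lemma 3 at $h=h_j$. On $\mathcal E$, Lemma 4 and F2 give
$$\sum_c\operatorname{df}(\mathbf E_{j,c})\le e^{16}\sum_{Q\in\mathcal Q}\#\{c:S_{j,c}\cap Q\ne\emptyset\}\ \operatorname{df}(\tau h_j^{2\beta}\mathbf G_{h_j}[Q]).$$
By (9) and Lemma 3, the conditional expectation of the right side is at most ΛΔ. Summing over $j$ shows that $\bar\pi$ has mass at most ΛΔ. Let π be its normalization.

For (8), take $F_i=f(x_i)$, $\Gamma=1$ and $|v|_*=\|v\|$, with $A_i=f'(x_i)$ when β > 1. ∎

### C. Random Basis Functions

**Lemma 6.** *In the setting of Section B, let $\hat{\mathbf K}$ be the Gram matrix of the vectors $Z(x_i)$. If $D\ge\Lambda\Delta$, then with probability at least $1-1/M$,*
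$$I+\tau\hat{\mathbf K}\succeq\tfrac38(I+\tau\mathbf K).$$

*Proof.* Consider one draw of (3). Put $\mathbf z=(z(x_i))_i$ and $\gamma=C\sqrt{\log M}$. Call the draw *good* if
$$|\langle\omega,x_i-x_j\rangle|\le\gamma\|x_i-x_j\|\ \text{ for all }i,j,\qquad\int\langle\omega,v\rangle^2\pi(dv)\le\gamma^2 .$$
Jensen's inequality gives $\mathbb E\exp(\frac14\int\langle\omega,v\rangle^2d\pi)\le\sqrt2$. Together with a union bound over pairs, this shows that a draw is bad with probability at most $1/(4M)$ when $C$ is large.

A good draw satisfies the hypotheses of Lemma 5 with $F_i=z(x_i)$, $\Gamma=2\gamma^2$ and $|v|_*=2\gamma|\langle\omega,v\rangle|$. When β > 1, we take $A_i$ to be the derivative of $z$ at $x_i$. To check the hypotheses, use $\min(2,|t|)\le2|t|^\alpha$ for $\alpha\in(0,1]$. For β > 1, also use that the first-order Taylor remainder of the cosine is at most $\min(2|t|,t^2)\le2|t|^\beta$.

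Put $y=\sqrt\tau(I+\tau\mathbf K)^{-1/2}\mathbf z\,\mathbf 1_{\rm good}$. Lemma 5 gives $\|y\|^2\le\Lambda\Delta$.

For the $D$ draws, define $X_j=D^{-1}[(I+\tau\mathbf K)^{-1}+y_jy_j^T]$. These matrices are independent and positive semidefinite, with norm at most $R=\Lambda\Delta/D$. Since $\mathbb E\mathbf z\mathbf z^T=\mathbf K$ and $\|\mathbf z\|^2\le M$, the least eigenvalue μ of $\sum_j\mathbb EX_j$ is at least $\frac34$.

The matrix Chernoff inequality [25] states that
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\frac\mu2\Big)\le Me^{-\mu/(8R)} .$$
This is at most $1/M$ for the stated $D$. Conjugating by $(I+\tau\mathbf K)^{1/2}$ and restoring the bad draws, which only increases the sum, proves the lemma. ∎

**Lemma 7.** *For $0<\beta\le2$, the map $z/2$ belongs to $\mathcal H^\beta$.*

*Proof.* Clearly $\|z(x)\|\le1$. Put $\delta=\|x-y\|$. If β ≤ 1, then
$$\|z(x)-z(y)\|^2\le\mathbb E\,\sigma^{2\beta}\min(4,\delta^2/\sigma^2)\le4\delta^{2\beta}.$$
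If β > 1, then $z'(x)v=-\sigma^{\beta-1}\langle\omega,v\rangle\sin(\langle\omega,x\rangle/\sigma+b)$. For a unit vector $v$, this has norm at most one, and
$$\|z'(x)v-z'(y)v\|^2\le\mathbb E\,\sigma^{2\beta-2}\min(4,3\delta^2/\sigma^2)\le4\delta^{2\beta-2}.\qquad∎$$

**Proof of Theorem 2.** *Part (a).* The lower bound follows from Theorem 1 and Lemma 7. For the upper bound, apply Lemma 2 to $k_\beta$, and then use (8) and Lemma 1. This gives $R_N\le\Lambda(1/N+\rho_N(z))$. The term $1/N$ can be absorbed, because $\sum_i\mu_i(z)\ge c/\log N$ implies $\rho_N(z)\ge c'/N$.

*Parts (b) and (c).* Put $\tau=1/\lambda$ and $g=\Pi_Vf\in\mathcal H^\beta$. All Gram matrices are now taken at the points $x_i=\tilde p_i$. Put
$$\bar d=\operatorname{df}\big(\tau M\,\mathbb E[z(\tilde p_0)\otimes z(\tilde p_0)]\big).$$
Write $z(\tilde p_0)$ as $z(p_0)$ plus an error. By Lemma 7, the error has mean square at most $4\delta_{\mathcal I}$. So F2 gives
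$$\bar d\le\tau M\big(2\rho_{\tau M}(z)+8\delta_{\mathcal I}\big).\tag{12}$$

Apply Lemma 2 conditionally on the cosines, with $F_i=g(p_i)$ and the variance bound (1). By F1, we may replace $g(p_i)$ with $g(\tilde p_i)$, which yields
$$\mathbb E\|\hat q_0-g(p_0)\|^2\le\frac CM\,\mathbb E\Big[\operatorname{bias}\big(\tau\hat{\mathbf K},(g(\tilde p_i))_i\big)+\operatorname{df}(\tau\hat{\mathbf K})\Big]+C\delta_{\mathcal I}.$$
Concavity and Lemma 1, applied to the law of $\tilde p_0$, give $\mathbb E\operatorname{df}(\tau\hat{\mathbf K})\le\bar d$.

Suppose that $D\ge\Lambda(1+\bar d)$. By Lemmas 1 and 6, the conclusion of Lemma 6 holds outside an event of probability at most $2/M$. On that exceptional event, the bias is at most $M$. Off it, F1 and (8) apply. By orthogonality of $\Pi_V$, we conclude that
$$\mathbb E\|\hat q_0-f(p_0)\|^2\le\Lambda\frac{1+\bar d}{\tau M}+C\delta_{\mathcal I}+\delta_{\mathcal O}.\tag{13}$$

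For (b), take $\tau=1$. By (12), part (a) and $R_N\ge1/(4M)$, we have $1+\bar d\le CM(R_N+\delta_{\mathcal I})$. The claim follows from (13).

For (c), put $\varepsilon=R_{N,D_0}+\delta_{\mathcal I}$ and $\tau=\min\{1,D_0/(M\varepsilon)\}$. By (2), Lemma 7 and (12),
$$\bar d\le2D_0+8\tau M\varepsilon\le10D_0 .$$
So $D\ge\Lambda D_0$ is enough for (13). If $\tau<1$, the first term of (13) is at most $\Lambda\varepsilon$. If $\tau=1$, bound it as in (b) and use $R_N\le R_{N,D_0}$.

*Part (d).* The Matérn kernel is the mixture of Gaussian kernels whose bandwidth has density proportional to $\sigma^{2\beta-1}e^{-\beta\sigma^2}$. Split this mixture into three parts.

- The part with $\sigma<\sigma_0$ has diagonal at most $CN^{-2}$.
- The part with $\sigma_0\le\sigma\le1$ lies between $ck_\beta$ and $\Lambda k_\beta$ in the positive semidefinite order.
- The part with $\sigma>1$ has feature map $\sqrt2\,\mathbf 1_{\{\sigma>1\}}\cos(\langle\omega,x\rangle/\sigma+b)$. By the computation in Lemma 7, this is a bounded multiple of a member of $\mathcal H^\beta$.

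By F2, Lemma 1 and Theorem 1, the expected degrees of freedom are at most $\Lambda MR_N$. By F1 and (8), so is the expected bias. Lemma 2 completes the proof. ∎

### D. Radial Kernels Beyond Smoothness Two

**Lemma 8.** *For every large integer $a$, put $S=\binom{2^{16}}{2}^a$. There are unit vectors $x_1,\dots,x_S$, in dimension at most $S$, with the following properties.*

*(i) Some homogeneous quadratic map $\mathcal T$ satisfies $\|\mathcal T''\|\le Ca^2$ and $\mathcal T(x_i)=e_i\in\mathbb R^S$ for all $i$.*

*(ii) For all $c_0,c_1,c_2\ge0$, the matrix $\big(c_0+c_1\langle x_i,x_j\rangle+c_2\langle x_i,x_j\rangle^2\big)_{ij}$ is a sum of two positive semidefinite matrices. One has rank at most $S/4$, and the other has trace at most $c_2e^{-a/8}S$.*

*Proof.* Let $\mathcal A$ be an alphabet of $2^{16}$ letters. A *box* is a product of $a$ two-element subsets of $\mathcal A$. There are $S$ boxes, and we index the vectors by them.

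For a word $w$ in a box $I$, let $\bar w$ be the word of $I$ that differs from $w$ in every position. Any two entries of the triple $(I,w,\bar w)$ determine the third. Given signs $\varepsilon_{I,w}$, define
$$u_I=2^{-a/2}\sum_{w\in I}\varepsilon_{I,w}e_w,\qquad v_I=2^{-a/2}\sum_{w\in I}e_w,\qquad x_I=(u_I,v_I)/\sqrt2,$$
$$T(u,v)_I=\sum_{w\in I}\varepsilon_{I,w}u_wv_{\bar w}.$$

*Property (i).* Two words that differ in every position lie in exactly one box. Hence $T(u_I,v_I)=e_I$, and we take $\mathcal T(u,v)=2T(u,v)$. It remains to choose the signs so that the trilinear form $\langle y,T(u,v)\rangle$ has norm at most $Ca^2$.

Call a unit vector *flat* if its nonzero entries have equal modulus. Choose the signs at random, and consider three flat vectors whose support sizes, in increasing order, are $n_1\le n_2\le n_3$. The form is then a Rademacher sum of at most $n_1n_2$ terms, each of modulus $(n_1n_2n_3)^{-1/2}$. It exceeds $t$ in modulus with probability at most $2e^{-n_3t^2/2}$.

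There are at most $(2S+1)^{3n_3}$ flat triples with a given $n_3$. By a union bound, some choice of signs keeps the form below $C\sqrt{\log S}$ on all flat triples.

Now take any unit vector, with sorted moduli $y_1^*\ge y_2^*\ge\cdots$. It is a nonnegative combination of flat vectors with total weight
$$\sum_jy_j^*(\sqrt j-\sqrt{j-1})\le\sqrt{1+\log S}.$$
So the norm of the form is at most $C\log^2S\le Ca^2$.

*Property (ii).* Each coordinate of $x_I\otimes x_I$ is labeled by a pair of words. Keep the coordinates whose two words agree in at least $a/4$ positions. Their number is at most $4\cdot2^{16a}\cdot2^a\cdot2^{12a}=4\cdot2^{29a}$. Since $S\ge2^{30a}$, these coordinates, together with the constant and linear features, number at most $S/4$ for large $a$.

The discarded coordinates of $x_I\otimes x_I$ have total squared mass $\mathbb P(\mathrm{Bin}(a,\frac12)<a/4)\le e^{-a/8}$. ∎

**Proof of Theorem 3.** *The distribution.* Let $a=\lfloor c_*\log N\rfloor$ for a small constant $c_*>0$. Put $\epsilon=e^{-a/16}$ and $B=\lfloor1/\epsilon\rfloor$. We place three sets of unit vectors on disjoint sets of basis functions.

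- $X_1$ consists of the $S$ vectors of Lemma 8.
- $X_2$ consists of $BS$ vectors in dimension $\lceil\sqrt S\rceil$ such that $\sum_{x\ne y}\langle x,y\rangle^6\le BS/8$. Such a set exists, because for independent uniform vectors this sum has mean at most $15(BS)^2S^{-3/2}$.
- $X_3$ consists of the vectors $\sqrt{1-\epsilon^2}\,e_i+\epsilon e_j'$ for $1\le i,j\le\lceil\sqrt{BS}\rceil$, where all the $e_i$ and $e'_j$ are orthonormal.

Let $X$ be their union, so that $|X|\le CBS$. Put $\bar n=N/|X|$ and $\eta=(B/\bar n)^{1/4}$. Let $\Phi_N$ be uniform on $\eta X$.

Write $\beta'=\min(\beta,3)$. For small $c_*$ and large $N$,
$$\eta\le N^{-1/5},\qquad B^2\eta^{2\beta'-4}\le1 .$$
Only the first $N^{Cc_*}$ basis functions are needed. Sobolev weights grow polynomially, so a smaller $c_*$ also places $\eta X$ in any given Sobolev ellipsoid.

*The minimax risk.* We approximate any $f\in\mathcal H^\beta$ separately on the three parts.

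- On $\eta X_1$, keep its $S$ values exactly.
- On $\eta X_2$, use its quadratic Taylor polynomial at zero. This has at most $CS$ coefficients and error at most $\eta^{\beta'}$.
- On $\eta X_3$, write each point as $y+y'$, with $y$ parallel to $e_i$ and $y'$ parallel to $e'_j$. Use $f(y)+f(y')-f(0)$. The error is at most $\|y\|\|y'\|\le\eta^2\epsilon$.

All these approximations lie in one subspace of dimension at most $CS$. Since $\eta^4\le CB^2S/N$, Theorem 1 and (2) give
$$R_N(\Phi_N)\le C\big(S/N+\eta^{2\beta'}+\eta^4\epsilon^2\big)\le CS/N .\tag{14}$$

*The spectrum of a radial kernel.* By Schoenberg's theorem [26], a continuous radial positive semidefinite kernel on $H$ is a finite nonnegative mixture of the kernels $e^{-t\|x-y\|^2}$, $t\ge0$. For unit vectors $x,y$, it therefore has the form
$$k(\eta x,\eta y)=\sum_{j\ge0}c_j\langle x,y\rangle^j,\qquad c_j\ge0 .$$
Let $\mathbf K$ be this matrix on $X$. Put $c_+=\sum_{j\ge3}c_j$ and $\kappa=c_2\epsilon^2+c_+$.

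By Lemma 8(ii), $\mathbf K[X_1]$ is the sum of a matrix of rank at most $S/4$ and a positive semidefinite matrix of trace at most $\kappa S$. So at least $S/2$ of its eigenvalues are at most $4\kappa$.

On $X_2$, the terms of degree three and higher sum to $c_+I$ plus a matrix of squared Frobenius norm at most $c_+^2BS/8$. So $\mathbf K[X_2]$ has at least $BS/2$ eigenvalues of size at least $c_+/2$.

On $X_3$, the tensor coordinates $e_i\otimes e_j'$ and $e_j'\otimes e_i$ are nonzero for only one point. So $\mathbf K[X_3]\succeq c_2\epsilon^2I$.

One of $c_+$ and $c_2\epsilon^2$ is at least $\kappa/2$. By interlacing, $\mathbf K$ has at least $BS/2$ eigenvalues of size at least $\kappa/4$.

*The risk of ridge regression.* Let $f$ be $\mathcal T/(Ca^2)$, applied to the coordinates that carry $X_1$. Then $f\in\mathcal H^\beta$. It vanishes on $\eta X_2\cup\eta X_3$, and $f(\eta x_i)=\gamma e_i$ with $\gamma=\eta^2/(Ca^2)$. Take any noise with $\mathbb E\|w\|^2=1$.

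With probability at least $\frac12$, every point of $\eta X$ occurs between $\bar n/2$ and $2\bar n$ times in the training set. Condition on such a design. Let $\mathbf W$ be the diagonal matrix of counts, and put $\tilde{\mathbf K}=\mathbf W^{1/2}\mathbf K\mathbf W^{1/2}/\lambda$. Let $F$ list the values of $f$. The bias–variance decomposition bounds the conditional risk from below by
$$\frac1{2N}\Big[\big\|(I+\tilde{\mathbf K})^{-1}\mathbf W^{1/2}F\big\|_{\rm HS}^2+\operatorname{tr}\tilde{\mathbf K}^2(I+\tilde{\mathbf K})^{-2}\Big].\tag{15}$$

If $\bar n\kappa\ge\lambda$, then $\tilde{\mathbf K}$ has at least $BS/2$ eigenvalues of size at least $\frac18$. The trace in (15) is then at least $BS/162$.

If $\bar n\kappa<\lambda$, then at least $S/2$ orthonormal vectors $v$ supported on $X_1$ satisfy $v^T\tilde{\mathbf K}v\le8$. For each of them,
$$\|(I+\tilde{\mathbf K})^{-1}v\|\ge v^T(I+\tilde{\mathbf K})^{-1}v\ge(1+v^T\tilde{\mathbf K}v)^{-1}\ge\tfrac19 .$$
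The columns of $\mathbf W^{1/2}F$ are the coordinate vectors of $X_1$, each multiplied by at least $\gamma\sqrt{\bar n/2}$. So the first term in (15) is at least $\gamma^2\bar nS/324\ge cBS/a^4$.

In both cases the risk is at least $cBS/(Na^4)$. By (14), its ratio to $R_N(\Phi_N)$ is at least $cB/a^4$. This exceeds a fixed positive power of $N$ for all large $N$. ∎
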